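# The Limits of Informed and Point Set Bounds for POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for partially observable Markov decision processes (POMDPs) certify their policies with upper bounds. The standard bounds reveal the state after a delay or interpolate between finitely many beliefs, and they tighten as the delay or the point set grows. We determine what they converge to when the objective is to reach a goal, without discounting. For $0<\ell\le u<1$, a POMDP with value $\ell$ whose bounds converge to $u$ exists if and only if $\ell$ is lower semicomputable and $u$ is upper semicomputable. Consequently, no terminating sound algorithm keeps up with these bounds, and it is undecidable whether any delay or point set certifies a given threshold. In contrast, deciding whether some delay improves on the trivial bound $1$ is EXPTIME-complete.

## 1 Introduction

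POMDPs model decisions that must be made without seeing the state of the environment. Every policy gives a lower bound on the optimal value. To certify that no policy is much better, solvers such as HSVI [24] and SARSOP [15] also need an upper bound.

Two constructions are standard. *Informed bounds* let the agent see the state with a delay. Delay one gives the fast informed bound (FIB) of Hauskrecht [11], and delay two gives the tighter informed bound (TIB) of Krale, Koops, Junges, Simão and Jansen [14]. *Point set bounds* interpolate between finitely many beliefs. They include the variants OTIB and ETIB of [14], grid bounds [16] and the sawtooth bound.

For a fixed discount factor $\gamma<1$, both constructions converge to the optimal value, but the usual guarantee deteriorates as $\gamma\to1$. This is where Krale et al. find that tighter bounds help most, and they leave longer delays and indefinite horizons to future work. Without discounting, the value cannot be approximated by any algorithm [17], so the bounds must sometimes converge to something else. One could still hope that this limit is a well-behaved relaxation. A solver could then compute it directly, or at least detect when further refinement is useless.

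We show that this hope fails completely. Finite-horizon values approach the value computably from below, and the bounds approach their limit computably from above. Inside $(0,1)$, *these facts and soundness are the only constraints on the two numbers*. For example, a single finite POMDP with rational probabilities can have value $1/4$ while its bounds converge to an uncomputable number above $3/4$.

The classical undecidability proofs do not give this result, because they rely on the agent never seeing the state. Our construction withstands an agent that eventually sees every state, can stall until it does, and can abandon any attempt that turns out badly.

**Contributions.** Our **main contribution** is an exact characterization of the limits of informed and point set bounds (Theorem 2 and Corollary 3). It rules out computable delays, computable point set sizes, and any complete procedure for deciding whether a polyhedral certificate exists (Corollary 4). We also show that one can decide whether any informed bound is below $1$, and that an exponential delay suffices for this (Theorem 5).

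## 2 Problem Setting

***POMDPs.*** A POMDP $\mathcal M$ has finite sets $S$, $A$, $O$ of states, actions and observations. Action $a$ in state $s$ yields state $s'$ and observation $o$ with rational probability $P_{ao}(s,s')$. We write $T_a=\sum_oP_{ao}$. There is an absorbing goal state $\mathsf{win}$ and an initial state $s_0\ne\mathsf{win}$. An initial distribution can be modeled by one extra step. The POMDP is *blind* if $|O|=1$.

Set $R(s,a)=T_a(s,\mathsf{win})$ for $s\neq\mathsf{win}$, and $R(\mathsf{win},a)=0$. A policy deterministically chooses actions from past actions and observations. For $\gamma\in(0,1]$, let
$$V^\gamma=\sup_\pi\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big].$$
The *value* $V=V^1$ is the supremum probability of reaching the goal.

***Histories and beliefs.*** A *history* $h$ is a word of action-observation pairs, and $P_h$ is the corresponding matrix product. If row $s$ of $P_h$ is nonzero, its normalization is the belief $b_{s,h}$. The empty history gives the *unit beliefs*, among them the initial belief $b_0$. We define $R(b,a)$, $\Pr(o\mid b,a)$ and the posterior $b_{b,a,o}$ as usual. For $C\subseteq S$, let
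$$\operatorname{post}(C,h)=\{s' : P_h(s,s')>0\text{ for some }s\in C\}.$$

***Computability.*** A real number is *lower* (*upper*) *semicomputable* if it is the limit of a computable nondecreasing (nonincreasing) sequence of rationals. A *sound anytime method* is an algorithm that, given a POMDP, prints a finite or infinite list of rationals, each at least $V$.

> **Problem statement.** Determine what the standard upper bounds on $V$ converge to under unlimited refinement, and what an algorithm can know about this limit.

## 3 Prior Methods

We recall both families of bounds, using a variant of the guessing problem of [14] as a running example.

**Example (Fading).** This blind POMDP starts in a state $\mathsf{idle}$. The action $\mathsf{reset}$ moves every nonterminal state to $s_x$ or $s_y$, uniformly at random. From these two states, $\mathsf{wait}$ moves to $\mathsf{idle}$ with probability $1/2$ and otherwise keeps the state. The actions $x$ and $y$ guess the state, and lead to the terminal state $\mathsf{win}$ or $\mathsf{lose}$ accordingly. In $\mathsf{idle}$, only $\mathsf{reset}$ has an effect. Since $s_x$ and $s_y$ are always equally likely, $V=1/2$.

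### 3.1 Informed Bounds

**Definition.** For $k\ge1$, a policy is *$k$-informed* if $a_t$ may also depend on $s_0,\dots,s_{t-k}$. The *informed bound* $V_k^\gamma$ is the optimal value over such policies, and $V_k=V_k^1$.

The last revealed state $s$ and the history $h$ since then are a sufficient statistic. Hence $V_k=\max_aJ(s_0,\emptyset,a)$, where $J$ is the least nonnegative solution of
$$J(s,h,a)=R(b_{s,h},a)+\sum_o\Pr(o\mid b_{s,h},a)\max_{a'}J(s,hao,a')\qquad(|h|<k),\tag{1}$$
$$J(s,h,a)=\sum_{s'}\Pr(s_1=s'\mid s,h)\,J(s',h^-,a)\qquad(|h|=k).\tag{2}$$
Here $h^-$ is $h$ without its first pair. These are the Bellman equations of a finite MDP with nonnegative rewards and expected total reward at most $1$. So $J$ is rational and computable, and $V_k$ is attained by a deterministic policy [22]. For $k=1$ and $k=2$, we obtain the undiscounted FIB and TIB.

***Running example.*** A $k$-informed agent resets, waits $k$ steps, and guesses the state that it now knows was drawn. It wins with probability $2^{-k}$ and never loses. Repeating this gives $V_k=1$ for every $k$.

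### 3.2 Point Set Bounds

A *point set* $\mathcal B$ is a finite set of beliefs containing the unit beliefs. Let $\mathcal W_{\mathcal B,b}$ be the set of weights $w\colon\mathcal B\to\mathbb R_{\ge0}$ with $\sum_{b'}w(b')b'=b$. For $Q\colon\mathcal B\times A\to\mathbb R_{\ge0}$, put
$$\varphi_Q(b)=\max_a\min_{w\in\mathcal W_{\mathcal B,b}}\sum_{b'\in\mathcal B}w(b')Q(b',a).$$

**Definition.** The function $Q$ is a *certificate* if, for all $(b,a)\in\mathcal B\times A$,
$$Q(b,a)\ge R(b,a)+\sum_o\Pr(o\mid b,a)\,\varphi_Q(b_{b,a,o}).\tag{3}$$
The *point set bound* $U_{\mathcal B}$ is the infimum of $\max_aQ(b_0,a)$ over all certificates.

The right side of (3) is the OTIB operator of [14] on an arbitrary point set. Fixed points obtained with other weights, such as those of ETIB or the sawtooth bound, are also certificates. Thus they cannot improve on $U_{\mathcal B}$.

***Running example.*** Add the uniform belief on $\{s_x,s_y\}$ to the unit beliefs. Assign $1/2$ to this belief and to $\mathsf{idle}$, assign $1$ to $s_x$ and $s_y$, and assign $0$ to the terminal states. This is a certificate, so $U_{\mathcal B}=1/2$.

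## 4 Characterizing the Limits

We state the results and the ideas behind them here. Complete proofs are in Appendix A.

### 4.1 Limit Bounds

**Definition.** The *informed limit* is $V_\infty=\lim_kV_k=\inf_kV_k$. The *point set limit* is $U_\infty=\inf_{\mathcal B}U_{\mathcal B}$.

**Theorem 1.** *Every POMDP has the following properties.*

1. ***Soundness and tightness:*** *$V\le U_\infty\le V_\infty$.*
2. ***Semicomputability:*** *$V$ is lower semicomputable, and $U_\infty$ and $V_\infty$ are upper semicomputable.*
3. ***Discount dependency:*** *$\lim_{k\to\infty}\sup_{\gamma<1}(V_k^\gamma-V^\gamma)=V_\infty-V$.*

Property 1 extends the comparison of OTIB and TIB in [14] to all delays. By property 3, the limit also matters for discounted problems: $V_\infty-V$ is the error that remains when the delay may not depend on the discount factor.

### 4.2 Universality

Our main theorem is the converse of properties 1 and 2.

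**Theorem 2.** *There are constants $n_0,m_0$ with the following property. Suppose we are given a sound anytime method $\mathcal A$ and a program for rational sequences*
$$0<\ell_1\le\ell_2\le\dots\le u_2\le u_1<1$$
*with limits $\ell$ and $u$. Then we can compute a blind POMDP with $n_0$ states and $m_0$ actions such that:*

1. ***Value:*** *$V=\ell$.*
2. ***Limits:*** *$V_\infty=U_\infty=u$, and $V_k\ge u_k$ for all $k$.*
3. ***Other methods:*** *$\mathcal A$ never prints a bound below $u$.*

Together, Theorems 1 and 2 give the characterization.

**Corollary 3.** *For $0<\ell\le u<1$, the following are equivalent.*

1. *$\ell$ is lower semicomputable and $u$ is upper semicomputable.*
2. *Some POMDP has $V=\ell$ and $V_\infty=u$.*
3. *Some POMDP has $V=\ell$ and $U_\infty=u$.*

The inequality $V_k\ge u_k$ also shows that informed bounds can converge to the true value more slowly than any given computable rate.

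The construction rests on three ideas.

*Only odds matter.* As in Fading, the agent makes attempts that usually have no effect and can be repeated. Its value is determined by the ratio of the losing and winning probabilities of one attempt, however small both are.

*The agent spells out a computation backwards.* An informed agent can abandon an attempt after any failed check that it has seen. Only checks started in the last $k$ steps can constrain it. We therefore start new checks at every step, and require an attempt to *end* with the initial configuration of a counter machine. The last $k$ actions then describe the beginning of the run. A longer delay forces the agent to exhibit more of the run, and the machine uses this to raise the odds of losing towards $1/u-1$.

*The encoding grows faster than the checks weaken.* An honest agent must pay a bounded total for arbitrarily many checks, so we give check $j$ a weight proportional to $2^{-j}$. Such a check tolerates errors of size $O(j)$. We encode the counters at a scale proportional to $2^j$, which makes all tolerated errors harmless.

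An additional check starts at each reset. An informed agent escapes it, but an uninformed agent cannot, and this lowers the value to $\ell$. Finally, a diagonal argument prevents point sets and $\mathcal A$ from going below $u$.

### 4.3 Consequences for Solvers

For a blind POMDP, call a set $X$ of beliefs an *invariant* if $b_0\in X$ and $XT_a\subseteq X$ for all $a$.

**Corollary 4.** *Fix a rational $\varepsilon\in(0,1/2)$. The following hold already for blind POMDPs with $n_0$ states and $m_0$ actions.*

1. ***No terminating bound keeps up.*** *Every algorithm that always halts with a sound upper bound returns at least $1-\varepsilon$ on some POMDP with $V=U_\infty=V_\infty=\varepsilon$.*
2. ***No computable budget suffices.*** *For every computable function $k(\mathcal M)\ge1$, there is a POMDP with $V=U_\infty=V_\infty=\varepsilon$ on which $V_{k(\mathcal M)}\ge1-\varepsilon$ and $U_{\mathcal B}\ge1-\varepsilon$ whenever $|\mathcal B|\le k(\mathcal M)$.*
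3. ***Neither limit is approximable.*** *No algorithm computes $V_\infty$ within a fixed error below $1/2$. For each rational $\lambda\in(0,1)$, deciding $V_\infty<\lambda$ is $\Sigma^0_1$-complete. Deciding $V_\infty=V$ is $\Pi^0_2$-complete. The same holds for $U_\infty$.*
4. ***Existence of invariants is undecidable.*** *It is undecidable whether some convex polytope contained in $\{b:b(\mathsf{win})\le1/2\}$ is an invariant. The same holds for every class of sets that includes the rational polytopes.*

In statements 1 and 2, the bounds converge to the exact value. The obstacle is that no algorithm can tell how long to wait.

### 4.4 Deciding Whether Any Delay Helps

Corollary 4 covers every threshold in $(0,1)$. The threshold $1$ behaves differently, even though deciding $V=1$ is undecidable [10].

**Theorem 5.** *For a POMDP with $n$ states, $V_\infty<1$ if and only if $V_k<1$ for $k=2^{n^2+n+1}$. Deciding whether $V_\infty<1$ is EXPTIME-complete.*

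The idea is that a long history contains a part that can be repeated without changing which states lead to which. An agent that can safely wait for such a history can safely wait for any delay.

***Running example.*** In Fading, the agent can wait arbitrarily long from $\{s_x,s_y\}$. Learning the old state then reduces its support to, say, $\{s_x,\mathsf{idle}\}$, where guessing is safe. This finite argument proves $V_k=1$ for all $k$.

***Complexity analysis.*** The MDP (1)–(2) for the delay in Theorem 5 has doubly exponential size. Our algorithm avoids it by working with supports and relations on $S$. It takes time $2^{O(n^2)}$ times a polynomial in the input size.

## 5 Related Work

Besides FIB [11] and the bounds of Krale et al. [14], hierarchies of delayed-information bounds appear for decentralized POMDPs [21]. In the blind case, $V_k$ is the value of an MDP with constant observation delay, for which planning is NP-hard [26]. Corollary 4 shows that it is undecidable whether a finite MDP meets a given success probability under every delay. For indefinite horizons, point set bounds are used in verification tools [2, 20].

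Madani, Hanks and Condon [17] proved that the value is not approximable. Chatterjee, Saona and Ziliotto [4] showed that even the long-run average value is lower semicomputable. Recent positive results cover revealing [1] and posterior-deterministic [6] POMDPs. These works concern the value itself, whereas we study the limits of its relaxations.

Several ingredients of our proofs come from elsewhere. Comparing counters through exponentially small probabilities, and amplifying the outcome by repetition, is due to Freivalds [9] and Condon and Lipton [5]. The diagonal argument is a standard Rosser-style use of the recursion theorem [23]. The form of Corollary 3 follows the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [12]. The pumping in Theorem 5 resembles the arguments that bound lookahead and delay in nonstochastic games [8, 13].

Lastly, Monniaux [19] proved that the existence of convex polyhedral invariants is undecidable for programs with a nonlinear guard, and asked about the linear case. Fijalkow et al. [7] removed the guards but allowed unions of polyhedra, leaving the convex case open. Corollary 4(4) treats convex invariants without guards. It is a by-product here, and we claim no priority over concurrent work on that question.

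## 6 Conclusion

We characterized the limits of informed and point set bounds for indefinite-horizon POMDPs. Inside $(0,1)$, only soundness and semicomputability constrain them. A solver can keep refining its upper bound, but in general it cannot know how much improvement remains. It can, however, decide whether any delay gives a nontrivial bound.

We did not optimize $n_0$, and it would be useful to know how few states suffice. We also leave open whether $U_\infty<1$ is decidable, and whether the delay in Theorem 5 can be reduced to $2^{O(n)}$.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

#### A.1.1 Certificates

**Lemma 6.** *Let $Q$ be a certificate and $\lambda=\max_aQ(b_0,a)$. Then $V\le\lambda$. If the POMDP is blind, it has an invariant polytope on which $b(\mathsf{win})\le\lambda$. This polytope is rational if $\mathcal B$ and $Q$ are.*

*Proof.* The definition of $\varphi_Q$ makes sense for all nonnegative vectors. As a maximum of values of linear programs with right side $b$, it is nonnegative, convex, piecewise linear and positively homogeneous. The right side of (3) therefore equals $R(b,a)+\sum_o\varphi_Q(bP_{ao})$, which is convex in $b$. Averaging (3) with the minimizing weights for $(b,a)$ gives, for every belief $b$ and action $a$,
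$$\varphi_Q(b)\ge R(b,a)+\sum_o\varphi_Q(bP_{ao}).$$
By induction, $\varphi_Q$ dominates every finite-horizon value function. So $V\le\varphi_Q(b_0)\le\lambda$.

In the blind case, $(bT_a)(\mathsf{win})=b(\mathsf{win})+R(b,a)$. Hence no action increases $b(\mathsf{win})+\varphi_Q(b)$. The set $\{b:b(\mathsf{win})+\varphi_Q(b)\le\lambda\}$ is the required polytope. ∎

#### A.1.2 Cost Functions

Call a function on words *linear* if it has the form
$$\sigma_1\cdots\sigma_m\mapsto\alpha M_{\sigma_1}\cdots M_{\sigma_m}\beta,$$
where the vectors $\alpha,\beta$ and the matrices $M_\sigma$ are nonnegative and rational. Equivalently, it sums the weights of the accepting paths of a finite automaton with nonnegative rational weights. Linear functions are closed under sums, by taking direct sums, and under reversal of the word, by transposition.

Write $\theta(p)=1/p-1$ for the odds against an event of probability $p$. For sequences as in Theorem 2, call an integer $\mu\ge1$ *admissible* if
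$$\chi:=24\cdot2^{-\mu}\le\theta(u_1)\qquad\text{and}\qquad\theta(\ell_1)\le2^\mu.$$
Then $\theta(u)\le\theta(\ell)\le2^\mu$.

**Lemma 7.** *There is a fixed alphabet $\Sigma$ and an algorithm that turns a program and an integer $\mu\ge 1$ into linear functions $f,D$ of fixed dimension, without running the program. Let $F(x)$ be the sum of $f$ over the nonempty prefixes of $x$. If the program computes sequences as in Theorem 2 and $\mu$ is admissible, then:*

- *(a) $\liminf_{k\to\infty}\min_{|x|=k}F(x)\ge\theta(u)$.*
- *(b) $F(x)+D(x)\ge\theta(\ell)$ for every word $x$.*
- *(c) There are words $x_i$ with $|x_i|\ge i$, $F(x_i)\le\theta(u_i)$, and $F(x_i)+D(x_i)\to\theta(\ell)$.*

*Proof.* **The machine.** Round $\theta(u_i)$ down to a multiple $p_i$ of $2^{-\mu-i}$, and round $\theta(\ell_i)$ up to such a multiple $q_i$. Put $p_0=\chi$. Then $p_i$ is nondecreasing with limit $\theta(u)$. Also $q_i\ge\theta(\ell)\ge p_i$ and $q_i\to\theta(\ell)$.

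Consider two registers $r,d$, initially zero, and the instructions
$$r:=1,\quad r:=r/2,\quad d:=0,\quad d:=d+r,\quad\text{pay }r,\quad\text{report}.$$
They suffice to pay any nonnegative dyadic rational, or to store it in $d$. A fixed Turing machine, given the program and $\mu$, emits instructions in stages $i=1,2,\dots$. In stage $i$ it pays $p_i-p_{i-1}$, sets $d=q_i-p_i+\chi2^{-i}$, and reports. At the $i$-th report, it has paid $p_i-\chi$ in total.

By Minsky's simulation [18], a fixed deterministic two-counter machine does the same. It starts with counters $c_0=(N,0)$, where $N$ is computable from the input. Each transition $\tau$ has a source and a target control state, an update $\delta(\tau)\in\{-1,0,1\}^2$, and a set of counters that it tests for zero. It is enabled if the source matches, the tested counters are zero, and the updated counters are nonnegative. At most one transition is enabled in each configuration. Instructions label transitions with $\delta(\tau)=0$.

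**The encoding.** Let $\Sigma$ consist of the transitions and three *block letters* $0,1,2$. Every word factors uniquely as
$$x=z_0\tau_0z_1\tau_1\cdots z_{j-1}\tau_{j-1}z_j,\qquad z_i\in\{0,1,2\}^*.$$
The blocks $z_0,\dots,z_{j-1}$ are *closed*. Let $e_i$ count the letters $0$ in $z_i$, and let $y_i=(y_i^1,y_i^2)$ count the letters $1$ and $2$. With $K=25\mu(N+1)$, define the predictions
$$\hat e_0=K,\qquad\hat y_0=Kc_0,\qquad\hat e_i=2e_{i-1},\qquad\hat y_i=2\big(y_{i-1}+\delta(\tau_{i-1})e_{i-1}\big),$$
and the predicted length $\Lambda_i=\hat e_i+\hat y_i^1+\hat y_i^2$.

A closed block has five *errors*. Three are $e_i-\hat e_i$ and the two entries of $y_i-\hat y_i$. For each counter $\nu$, a further error is $y_i^\nu$ if $\tau_i$ tests $\nu$, and $0$ otherwise.

An *honest* word follows the run of the machine, with $e_i=2^iK$ and with $y_i$ equal to $e_i$ times the counters before $\tau_i$. All its errors vanish.

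**The charges.** Let $\rho_i=2^{-\mu-i}$. The registers are evaluated on any word by executing the instructions of its transitions in order. We charge letters as follows.

1. The $m$-th letter of $z_i$ costs $\rho_i2^{m-1-\Lambda_i}$.
2. The letter $\tau_i$ costs $\rho_i\big(2^{-\Lambda_i}+2^{\Lambda_i-|z_i|}+\sum_E(2^E+2^{-E})\big)$, where $E$ ranges over the five errors of block $i$.
3. It costs an additional $2^\mu$ if its source is not the target of $\tau_{i-1}$ (for $i=0$, the initial control state).
4. It costs an additional $r$ if its instruction is "pay $r$".

Let $f(x)$ be the charge of the last letter of $x$, so that $F(x)$ is the total charge. Let $D(x)=d$ if $x$ ends with a report, and $D(x)=2^\mu$ otherwise.

Both functions are linear. Fix $\tau_{i-1}$ and the last letter. Each summand of charges 1 and 2 is then a constant times $2^{-i}$ times a product of fixed weights, one for each letter of $z_{i-1}$ and $z_i$. An automaton computes it by giving weight $1/2$ to each earlier transition, guessing where $z_{i-1}$ starts, and verifying the guess while multiplying the letter weights. At most one guess is accepted. The case $i=0$ is handled by a separate automaton. Charge 3 is a constant times the indicator of a regular language. Charge 4 and $D$ are linear because each instruction updates $(1,r,d)$ by a nonnegative matrix. The parameters $\mu$ and $N$ affect only the weights, so the dimensions are fixed.

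For a closed block $z_i$ and its transition, charges 1 and 2 add up to
$$\rho_i\Big(2^{|z_i|-\Lambda_i}+2^{\Lambda_i-|z_i|}+\sum_E(2^E+2^{-E})\Big)\ge12\rho_i,$$
with equality if all errors vanish. So a word with $j$ transitions satisfies
$$F(x)\ge\chi(1-2^{-j})+(\text{total paid by its transitions}),\tag{4}$$
with equality for an honest word that ends in a transition.

**Cheap words follow the run.** Suppose $F(x)<2^\mu$. We claim that $\tau_0,\dots,\tau_{j-2}$ are the first transitions of the run, and that $\tau_{j-1}$ is the next one if $\delta(\tau_{j-1})=0$.

By charge 3, the control states match. By charge 2, every error of a closed block $i$ has absolute value at most $i+2\mu$. For $i<j$, this gives
$$2^{-i}e_i\ge K-\sum_{m\ge0}\frac{m+2\mu}{2^m}\ge K-6\mu\ge19\mu(N+1).$$
Put $c_i=c_0+\sum_{m<i}\delta(\tau_m)$ and $\Delta_i=y_i-e_ic_i$. With $\Delta_{-1}=0$, the predictions give
$$\Delta_i=2\Delta_{i-1}+(y_i-\hat y_i)-(e_i-\hat e_i)c_i.$$
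Since $1+\|c_m\|_\infty\le(N+1)(m+1)$, it follows that
$$2^{-i}\|\Delta_i\|_\infty\le(N+1)\sum_{m\ge0}\frac{(m+1)(m+2\mu)}{2^m}=(N+1)(8+8\mu)\le16\mu(N+1).$$
As $y_i^\nu\ge0$, we get $e_ic_i^\nu=y_i^\nu-\Delta_i^\nu>-e_i$. So the integer $c_i^\nu$ is nonnegative. If $\tau_i$ tests $\nu$, then $y_i^\nu\le i+2\mu\le2\mu2^i$. Hence $e_ic_i^\nu\le18\mu(N+1)2^i<e_i$, and $c_i^\nu=0$. Thus the transitions in the claim are enabled, and determinism proves it.

**Proof of (a).** Words with $F(x)\ge2^\mu$ satisfy $F(x)\ge\theta(u)$. For the other words, charge 1 bounds every block, including the last:
$$|z_0|\le\Lambda_0+2\mu,\qquad|z_i|\le6|z_{i-1}|+i+2\mu.$$
Their length is therefore bounded in terms of $j$, so $j\to\infty$ as $|x|\to\infty$. By the claim, they pay at least what the first $j-1$ transitions of the run pay. This amount tends to $\theta(u)-\chi$, and (4) gives (a).

**Proof of (b).** We may assume that $F(x)<2^\mu$ and that $x$ ends with a report, since otherwise $F(x)+D(x)\ge2^\mu\ge\theta(\ell)$. By the claim, the transitions of $x$ form the run up to its $i$-th report, for some $i\le j$. By (4),
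$$F(x)+D(x)\ge q_i+\chi(2^{-i}-2^{-j})\ge\theta(\ell).$$

**Proof of (c).** Let $x_i$ be an honest word ending at the $i$-th report. It has $j\ge i$ transitions. Then $F(x_i)=p_i-\chi2^{-j}\le\theta(u_i)$, and $F(x_i)+D(x_i)=q_i+\chi(2^{-i}-2^{-j})\to\theta(\ell)$. ∎

### A.2 Limit Bounds

*Proof of Theorem 1.* (1) Lemma 6 gives $V\le U_\infty$. For the other inequality, take
$$\mathcal B_k=\{b_{s,h}:|h|<k\},\qquad Q(b,a)=\min\{J(s,h,a):|h|<k,\ b_{s,h}=b\}.$$
We claim that $\max_aJ(s,h,a)\ge\varphi_Q(b_{s,h})$ whenever $|h|\le k$. For $|h|<k$, put all weight on $b_{s,h}$. For $|h|=k$, use (2) and the identity
$$b_{s,h}=\sum_{s'}\Pr(s_1=s'\mid s,h)\,b_{s',h^-}.$$
Substituting the claim in (1) shows that $Q$ is a rational certificate with $\max_aQ(b_0,a)\le V_k$.

(2) The finite-horizon values increase to $V$, and the computable numbers $V_k$ decrease to $V_\infty$. For an integer $m$ and a rational $q$, the statement "$U_{\mathcal B}<q$ for some $\mathcal B$ with at most $m$ points" is a first-order sentence over the reals, and hence decidable [25]. Printing $q$ for all true instances gives a sound anytime method $\mathcal P$. The infimum of its outputs is $U_\infty$.

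(3) By monotone convergence, $V^\gamma\uparrow V$ and $V_k^\gamma\uparrow V_k$ as $\gamma\uparrow1$. So the supremum is at least $V_k-V$.

For the upper bound, fix $\gamma_0<1$. A $k$-informed policy has no extra information during its first $k$ steps, and its expected total reward is at most $1$. So the gap is at most $\gamma_0^k$ for $\gamma\le\gamma_0$. For $\gamma\ge\gamma_0$, it is at most $V_k-V^{\gamma_0}$. Let $k\to\infty$ and then $\gamma_0\to1$. ∎

### A.3 Universality

**Lemma 8.** *From a program and an integer $\mu\ge1$, one can compute a blind POMDP with fixed numbers of states and actions, without running the program. If the program computes sequences as in Theorem 2 and $\mu$ is admissible, then $V=\ell$, $V_k\ge u_k$ for all $k$, and $V_\infty=u$.*

*Proof.* Take $f,D$ from Lemma 7, and write $\bar v$ for the reversal of $v$. By transposition and a direct sum, there are nonnegative rational $\alpha,\alpha',\beta,M_\sigma$ over one index set $I$ such that
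$$f(\bar v)=\alpha M_v\beta\quad(v\text{ nonempty}),\qquad D(\bar v)=\alpha'M_v\beta.$$
On the *active* states $\{\mathsf{good}\}\cup I$, define
$$G_\sigma=\begin{pmatrix}1&\alpha M_\sigma\\0&M_\sigma\end{pmatrix}.$$
By induction, $(1,0)G_v=(1,\sum_{v'}\alpha M_{v'})$, where $v'$ ranges over the nonempty suffixes of $v$. Their reversals are the nonempty prefixes of $\bar v$. Therefore
$$(1,0)\,G_v\binom{0}{\beta}=F(\bar v),\qquad(1,\alpha')\,G_v\binom{0}{\beta}=F(\bar v)+D(\bar v).\tag{5}$$

Choose a rational $\kappa>0$ such that $\kappa(1,\alpha')$ and all rows of the matrices $\kappa G_\sigma$ sum to at most $1$, and all entries of $\kappa\beta$ are at most $1$. The POMDP consists of the active states, the initial state $\mathsf{idle}$, and absorbing states $\mathsf{win}$ and $\mathsf{lose}$. Its actions are the following.

- A letter $\sigma\in\Sigma$ moves the active states according to $\kappa G_\sigma$.
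- $\mathsf{reset}$ moves $\mathsf{idle}$ and every active state according to $\kappa(1,\alpha')$.
- $\mathsf{commit}$ moves $\mathsf{good}$ to $\mathsf{win}$ with probability $\kappa$, and moves $i\in I$ to $\mathsf{lose}$ with probability $\kappa\beta_i$.

All remaining probability from nonabsorbing states goes to $\mathsf{idle}$.

**Lower bounds.** Repeat the sequence $\mathsf{reset}\ \bar x_i\ \mathsf{commit}$ forever. Each round wins with probability $\kappa^{|x_i|+2}$. By (5), it loses with $F(x_i)+D(x_i)$ times that probability. Otherwise it ends in $\mathsf{idle}$. Thus
$$V\ge\frac1{1+F(x_i)+D(x_i)}\longrightarrow\ell.$$

A $k$-informed agent instead plays $\mathsf{reset}\ \bar x_k$. Since $|x_k|\ge k$, it then knows the state that followed the reset. It commits only if that state was $\mathsf{good}$, and then starts again. By (5), $V_k\ge1/(1+F(x_k))\ge u_k$.

**Upper bounds.** Let $\eta_k=\min\{\theta(\ell),\min_{|x|=k}F(x)\}$. Fix a $k$-informed policy and a time $t$. Put $t'=\max(0,t-k)$ and condition on $s_0,\dots,s_{t'}$. This determines $a_0,\dots,a_t$, and the conditional law of $s_t$ is obtained by applying $a_{t'},\dots,a_{t-1}$ to $s_{t'}$.

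Suppose $a_t=\mathsf{commit}$ and this law gives $\mathsf{good}$ positive probability. A commit leaves no mass on active states, and a letter enters $\mathsf{good}$ only from $\mathsf{good}$. So there are only two cases.

- The actions $a_{t'},\dots,a_{t-1}$ end with $\mathsf{reset}\ v$ for some $v\in\Sigma^*$. The active part of the law is then a multiple of $(1,\alpha')G_v$.
- They form a word $v\in\Sigma^*$, and $s_{t'}=\mathsf{good}$. Then $t'>0$, so $|v|=k$. The active part is a multiple of $(1,0)G_v$.

By (5) and Lemma 7(b), in both cases this step is at least $\eta_k$ times as likely to enter $\mathsf{lose}$ as to enter $\mathsf{win}$. Averaging and summing over $t$ gives $\Pr(\mathsf{lose})\ge\eta_k\Pr(\mathsf{win})$. Hence $V_k\le1/(1+\eta_k)$, and Lemma 7(a) gives $V_\infty\le u$.

For an uninformed policy, use the same argument with $t'=0$. Only the first case occurs, so $V\le1/(1+\theta(\ell))=\ell$. ∎

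*Proof of Theorem 2.* Let $\mathcal A'$ run $\mathcal A$ and the method $\mathcal P$ of Appendix A.2 in parallel. Choose an admissible $\mu$. By the recursion theorem [23], we can effectively construct a program with access to its own code, and hence to the POMDP $\mathcal M$ that Lemma 8 builds from this code and $\mu$.

Call an index $i$ *critical* if $\mathcal A'$, on input $\mathcal M$, prints a number below $u_i$ within $i$ steps. On input $i$, our program returns $(\ell_i,u_i)$ if no index up to $i$ is critical. Otherwise it returns $(u_{i_0},u_{i_0})$, where $i_0$ is the first critical index. This program is total. Its sequences are ordered as in Theorem 2 and stay in $[\ell_1,u_1]$. So $\mu$ is admissible for them, and Lemma 8 applies.

If a critical index existed, Lemma 8 would give $V=u_{i_0}$, while $\mathcal A'$ prints a smaller number. This contradicts soundness. The program therefore computes the original sequences, so $V=\ell$, $V_k\ge u_k$ and $V_\infty=u$.

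Moreover, every number printed by step $i$ is at least $u_i\ge u$. For $\mathcal A$, this is statement 3. For $\mathcal P$, it gives $U_\infty\ge u$, and Theorem 1 gives equality. ∎

### A.4 Consequences for Solvers

*Proof of Corollary 4.* We use three facts from [23]. Halting is $\Sigma^0_1$-complete. Infiniteness of a computably enumerable set is $\Pi^0_2$-complete. Finally, no decidable property holds for all Turing machines that reject the empty input and fails for all that accept it.

Given a machine, let $\ell_i=1-\varepsilon$ if it accepts within $i$ steps, and $\ell_i=\varepsilon$ otherwise. Let $u_i=\varepsilon$ if it rejects within $i$ steps, and $u_i=1-\varepsilon$ otherwise. Theorem 2 gives a POMDP with the following values.

| The machine | $V$ | $U_\infty=V_\infty$ |
|---|---|---|
| accepts | $1-\varepsilon$ | $1-\varepsilon$ |
| rejects | $\varepsilon$ | $\varepsilon$ |
| runs forever | $\varepsilon$ | $1-\varepsilon$ |

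(1) The property "the algorithm returns less than $1-\varepsilon$" is decidable. By soundness, it fails for all accepting machines. So it also fails for some rejecting machine.

(2) Apply the same argument to the decidable property "$V_{k(\mathcal M)}<1-\varepsilon$, or $U_{\mathcal B}<1-\varepsilon$ for some $\mathcal B$ with at most $k(\mathcal M)$ points".

(3) Make every halting computation reject, and choose $\varepsilon$ small enough. The last two rows reduce halting to the approximation and threshold problems. For exactness, take $\ell_i=1/2$ and $u_i=1/2+2^{-2-m_i}$, where $m_i$ counts the elements of a given set enumerated within $i$ steps. The limits equal $V$ exactly when the set is infinite.

For membership, a limit is below $\lambda$ exactly when one of its computable upper approximations is. It equals $V$ exactly when, for every $m$, some upper approximation is within $1/m$ of some finite-horizon value.

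(4) If the machine accepts, some finite action sequence gives $b(\mathsf{win})>1/2$. Then no invariant of any kind lies in the half-space. If it rejects, then $V_k<1/2$ for some $k$. The rational certificate of Appendix A.2 and Lemma 6 give a rational invariant polytope in the half-space. A decision procedure would separate the two kinds of machines. ∎

### A.5 Deciding Whether Any Delay Helps

Let $\mathcal Y_k$ be the family of nonempty sets $C\subseteq S$ for which a single $k$-informed policy wins almost surely from every initial state in $C$. These families decrease with $k$ and contain $\{\mathsf{win}\}$. They are *downward closed*, meaning closed under nonempty subsets. Since $V_k$ is attained, $V_k=1$ exactly when $\{s_0\}\in\mathcal Y_k$.

Let $\mathcal Y$ be a downward closed family, and put $L=2^{n^2}$. An action $a$ is *safe* at $C$ if every nonempty set $\operatorname{post}(C,ao)$ belongs to $\mathcal Y$. A history is *safe* from $C$ if, for each of its prefixes $h'ao$, the action $a$ is safe at $\operatorname{post}(C,h')$.

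Draw an edge from $C\in\mathcal Y$ to each nonempty set $\operatorname{post}(\{s\},h)$, where $s\in C$ and $h$ is a history of length $L$ that is safe from $C$. Call $\mathcal Y$ *patient* if every member has a path to $\{\mathsf{win}\}$.

**Lemma 9.** *A patient family is contained in $\mathcal Y_k$ for every $k$.*

*Proof.* Among the $L+1$ prefixes $h'$ of a history witnessing an edge, two give matrices $P_{h'}$ with the same support. Repeating the part between them preserves safety and the endpoint of the edge. So every edge has a witness of length at least $k$. For each member $C\ne\{\mathsf{win}\}$, fix such a witness $(s_C,h_C)$ for the first edge of a shortest path to $\{\mathsf{win}\}$. In particular, every member has a safe action.

The agent plays in rounds, starting each with a set $C\in\mathcal Y$ that contains the current state. It plays for $|h_C|$ steps, following $h_C$ while the observations agree and choosing safe actions afterwards. It then knows the state $s$ in which the round began. It replaces $C$ by $\operatorname{post}(\{s\},h)\in\mathcal Y$, where $h$ is the history of the round.

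Start from the uniform belief on $C$. At the start of each later round, condition on the observations and on the starting states of the completed rounds. The current state then has law $b_{s,h}$, whose support is the current set $C$. Only finitely many such beliefs occur. Hence each round starts in $s_C$ and produces $h_C$ with conditional probability at least some fixed $p>0$. From every member, $\{\mathsf{win}\}$ is thus reached within $2^n$ rounds with probability at least $p^{2^n}$. So the agent wins almost surely, and therefore does so from each state of the initial set. ∎

**Lemma 10.** *If $\mathcal Y_k=\mathcal Y_{k+2L}$, then $\mathcal Y_k$ is patient.*

*Proof.* Let $C\in\mathcal Y_k$, and let $\pi$ be a $(k+2L)$-informed policy that wins almost surely from $C$. Fix a path of positive probability that starts in $C$, is in $\mathsf{win}$ at time $jL$, and has length $(j+1)L$. Write $s_t$ for its states and $h_i$ for its history between times $iL$ and $(i+1)L$. Put
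$$C_0=C,\qquad C_{i+1}=\operatorname{post}(\{s_{iL}\},h_i).$$
Then $s_{iL}\in C_i$ and $C_{j+1}=\{\mathsf{win}\}$. It suffices to show that $h_i$ is safe from $C_i$.

Let $a$ be the action following a prefix $h'$ of $h_i$, and let $o$ be any observation with $C'=\operatorname{post}(C_i,h'ao)\neq\emptyset$. Put $t=iL+|h'|+1\le(i+1)L$. For each $s\in C'$, fix a state path of length $t$ that starts in $C$, ends in $s$, and has history $h_0\cdots h_{i-1}h'ao$. If $i\ge1$, choose it to agree with the original path up to time $(i-1)L$. These paths have positive probability under $\pi$, because the states on which they differ are not yet revealed.

An agent starting in $C'$ can simulate $\pi$ from time $t$. At its own time $m$, it needs the states up to time
$$t+m-k-2L\le(i-1)L+m-k.$$
For $m<k$, these states are common to all the chosen paths. For $m\ge k$, a $k$-informed agent knows its initial state, hence the corresponding path, and all later states that it needs. The simulation wins almost surely from every $s\in C'$, since it is $\pi$ conditioned on a path of positive probability. Thus $C'\in\mathcal Y_k$. ∎

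*Proof of Theorem 5.* The families $\mathcal Y_{1+2Lj}$ for $0\le j<2^n$ are nested, and each has between $1$ and $2^n-1$ members. So two consecutive ones coincide. By Lemmas 9 and 10, this family equals $\mathcal Y_\infty=\bigcap_k\mathcal Y_k$ and is the largest patient family. In particular, $\mathcal Y_k=\mathcal Y_\infty$ for $k=2L\cdot2^n$. Since $V_\infty=1$ exactly when all $V_k$ equal $1$, the delay bound follows.

To compute $\mathcal Y_\infty$, start with all nonempty sets. Repeatedly delete the sets with no path to $\{\mathsf{win}\}$, together with their supersets. Edges are monotone in the family, so no member of $\mathcal Y_\infty$ is ever deleted. After at most $2^n$ rounds, the remaining family is patient and hence equals $\mathcal Y_\infty$. The edges are found by $L$ steps of a search over the at most $L$ supports of the matrices $P_h$. This gives the stated running time.

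For hardness, we use that it is EXPTIME-complete to decide whether a POMDP has a policy that avoids a given set of states with probability one [3]. Make those states absorbing. From every other state, move to a new goal state with probability $1/2$, and otherwise move as before. If a safe policy exists, then $V=1$ and so $V_\infty=1$. If none exists, König's lemma gives a $k$ such that every policy enters the unsafe set with positive probability within $k$ steps. A $k$-informed policy has no extra information during these steps, so $V_k<1$. Since EXPTIME is closed under complement, the theorem follows. ∎
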